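# A SHORT PROOF OF SHARED-COEFFICIENT CAUCHY APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discretizing the Cauchy integral on a product of circles gives one rational function that approximates a holomorphic target and its derivatives at a geometric rate. This is the main theorem of *Cauchy Activations for Direct Solution of Linear PDEs*, where it is deduced from the convergence theory of the periodic trapezoidal rule. We prove the full theorem from Cauchy's formula, Cauchy's inequality, and one partial-fraction expansion. The approximant equals the Cauchy integral of the target over the outer torus with one extra factor in each coordinate, and each factor is geometrically close to one. The proof uses no quadrature theorem, infinite series, interpolant, or telescoping of operators. It also gives an explicit constant that is independent of the phases.

## 1 INTRODUCTION

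Cauchy Feature Collocation represents the solution of a linear PDE by products of reciprocal factors with fixed complex poles (Anonymous, n.d.). Theorem 4.1 of that paper, which we call the source paper, supports this choice of trial space. It shows that a single coefficient vector, obtained by sampling a holomorphic target at the poles, approximates all derivatives up to a fixed order with geometric error.

The source proof regards each derivative of the approximant as a quadrature rule for an integral over the pole circles. It continues the periodic integrand to a strip, bounds it there, invokes the exponential convergence of the trapezoidal rule, and combines the coordinates by telescoping operators. The geometric decay itself comes from the cited quadrature theorem.

We integrate over the outer circles instead. Cauchy's formula on those circles represents both the target and each of its samples. After the samples are replaced by their integrals, the sum over the poles no longer involves the target. It factors over the coordinates, and each factor has a closed form in which both geometric rates are visible. The resulting bound holds on a complex neighborhood of the real box, so Cauchy's inequality extends it to every derivative.

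## 2 RELATED WORK

**Approximation with Cauchy activations.** Li et al. (2025) and Zhang et al. (2025) obtain approximation by reciprocal products from Riemann sums for the multivariate Cauchy integral. Anonymous (n.d.) states the geometric bound for mixed derivatives with phased circular poles. That paper contains the only proof of the full statement that we know.

**The trapezoidal rule.** Geometric convergence for periodic analytic integrands is classical (Davis, 1959). Trefethen & Weideman (2014) present its two standard proofs, by aliasing of series coefficients and by residues. Lyness & Moler (1967) apply contour sampling to differentiation. Bornemann (2011, Theorem 2.1) gives a short argument by polynomial approximation for derivatives at the center of a disc.

**Rational filters and contour remainders.** The closest work is that of Austin et al. (2014). In one variable, they treat the discretized Cauchy integral as a rational function, relate it to the polynomial interpolant through the filter $1/(1-z^m)$, and establish geometric convergence. We use the same filter. Replacing samples by Cauchy integrals over an enclosing contour is also an established device, both in interpolation (Hermite, 1878; Walsh, 1965) and in quadrature (Takahasi & Mori, 1971; Horning & Trefethen, 2026). In one variable, Equation (5) below is Hermite's interpolation formula multiplied by the filter. We claim none of these ingredients as new. Our contribution is a proof that derives this identity directly in all coordinates and obtains the entire finite-jet theorem from it.

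## 3 THE APPROXIMANT AS A CAUCHY INTEGRAL

**Poles and coefficients.** Fix a center $\boldsymbol c\in\mathbb R^d$. For $j=1,\dots,d$, fix radii $0<r_j<s_j<\rho_j<R_j$, a node count $m_j\ge1$, and a phase $\vartheta_j\in[0,1)$. Write

$$
\Delta_{\boldsymbol s}=\{\boldsymbol z\in\mathbb C^d:|z_j-c_j|\le s_j\text{ for all }j\},\qquad
T=\{\boldsymbol w\in\mathbb C^d:|w_j-c_j|=R_j\text{ for all }j\},
$$

and define $\Delta_{\boldsymbol r}$ and $\Delta_{\boldsymbol R}$ likewise. Let $f$ be holomorphic on a neighborhood of $\Delta_{\boldsymbol R}$. For $\boldsymbol k\in\prod_j\{0,\dots,m_j-1\}$, the poles and coefficients of the source paper are

$$
\xi_{k_j,j}=c_j+\rho_je^{2\pi\mathrm i(k_j+\vartheta_j)/m_j},\qquad
\gamma_{\boldsymbol k}=f(\boldsymbol\xi_{\boldsymbol k})\prod_{j=1}^d\frac{\xi_{k_j,j}-c_j}{m_j},
$$

where $\boldsymbol\xi_{\boldsymbol k}=(\xi_{k_1,1},\dots,\xi_{k_d,d})$. They define the approximant

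$$
F(\boldsymbol z)=\sum_{\boldsymbol k}\gamma_{\boldsymbol k}\prod_{j=1}^d(\xi_{k_j,j}-z_j)^{-1}.\tag{1}
$$

**Two standard facts.** We quote only the following results (Hörmander, 1990, Section 2.2). Cauchy's formula states that, with each circle oriented counterclockwise,

$$
f(\boldsymbol z)=\frac1{(2\pi\mathrm i)^d}\int_T\frac{f(\boldsymbol w)}{\prod_j(w_j-z_j)}\,\mathrm d\boldsymbol w
\qquad\text{for }\boldsymbol z\text{ in the interior of }\Delta_{\boldsymbol R}.\tag{2}
$$

Cauchy's inequality states that if $g$ is holomorphic near a closed polydisc with center $\boldsymbol x$ and radii $h_j>0$, and $|g|\le K$ on that polydisc, then

$$
|D^\alpha g(\boldsymbol x)|\le\alpha!\,K\prod_{j=1}^dh_j^{-\alpha_j}.\tag{3}
$$

**The filter.** A translation reduces everything to $\boldsymbol c=\boldsymbol 0$. The poles in coordinate $j$ are then the $m_j$th roots of $\omega_j=\rho_j^{m_j}e^{2\pi\mathrm i\vartheta_j}$. Define

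$$
b_j(z)=\frac{\omega_j}{\omega_j-z^{m_j}}.\tag{4}
$$

Appendix A.1 shows that, for $\boldsymbol z\in\Delta_{\boldsymbol s}$,

$$
F(\boldsymbol z)=\frac1{(2\pi\mathrm i)^d}\int_T\frac{f(\boldsymbol w)}{\prod_j(w_j-z_j)}\prod_{j=1}^d\bigl(b_j(z_j)-b_j(w_j)\bigr)\,\mathrm d\boldsymbol w.\tag{5}
$$

Equations (2) and (5) differ only by the last product. The filter $b_j$ is close to one inside the pole circle and close to zero outside it, so this product is close to one.

## 4 APPROXIMATION OF ALL DERIVATIVES

Quantifying the last observation gives the theorem. Appendix A contains the whole proof.

**Theorem 4.1** (Shared-coefficient Cauchy approximation)**.** *In the setting of Section 3, with any center $\boldsymbol c$, every $\alpha\in\mathbb N_0^d$ satisfies*

$$
\sup_{\boldsymbol x\in\Delta_{\boldsymbol r}}\left|D^\alpha f(\boldsymbol x)-\alpha!\sum_{\boldsymbol k}\gamma_{\boldsymbol k}\prod_{j=1}^d(\xi_{k_j,j}-x_j)^{-(\alpha_j+1)}\right|
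\le C_\alpha\sum_{j=1}^d\left[\Bigl(\frac{s_j}{\rho_j}\Bigr)^{m_j}+\Bigl(\frac{\rho_j}{R_j}\Bigr)^{m_j}\right],\tag{6}
$$

*where*

$$
C_{\boldsymbol 0}=\frac{\max_T|f|}{\prod_j(1-s_j/\rho_j)(1-\rho_j/R_j)(1-s_j/R_j)},\qquad
C_\alpha=\frac{\alpha!\,C_{\boldsymbol 0}}{\prod_j(s_j-r_j)^{\alpha_j}}.\tag{7}
$$

The real box of the source paper is $M=\Delta_{\boldsymbol r}\cap\mathbb R^d$. Restricting Equation (6) to $\boldsymbol x\in M$ and $|\alpha|\le a$ gives its Theorem 4.1, with the same hypotheses, coefficients, and rates. The node counts are arbitrary positive integers. They may differ between coordinates and may be smaller than the derivative order. The constant depends on neither the node counts nor the phases.

Two examples with $d=1$ and $c=0$ show where the rates come from. For $f=1$, the approximant is $b$, and the error $z^m/(\omega-z^m)$ has size about $(s/\rho)^m$ on $|z|=s$. For $f=(z/R)^m$, the approximant is $\omega b/R^m$, and the error at the origin has modulus exactly $(\rho/R)^m$.

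## 5 COMPARISON OF PROOFS

Table 1 lists what each route needs beyond Cauchy's formula and its consequences for derivatives. The two middle rows are our own account of how the known one-variable arguments would extend to the full statement.

| Route | Additional ingredients |
|---|---|
| Source proof (Anonymous, n.d.) | Continuation of each differentiated integrand to strips; uniform bounds there; the trapezoidal convergence theorem, which needs its own proof; telescoping of integration and quadrature operators |
| Series (after Trefethen & Weideman, 2014; Bornemann, 2011) | Multivariate Taylor or Laurent expansions; coefficient bounds; discrete orthogonality; rearrangement and summation of the tails |
| Interpolation (after Austin et al., 2014) | A tensor interpolant $P$; the factorization $F=P\prod_jb_j$; Hermite's formula for $P$; separate bounds for $P-f$ and $\prod_jb_j-1$ |
| Appendix A | One partial-fraction expansion; one bound on a product of $d$ numbers |

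Table 1: **Ingredients of four routes to Theorem 4.1.** Both ingredients in the last row are proved in full in Appendix A.

**Where the saving occurs.** A general quadrature theorem treats the target and the kernel as one integrand. That integrand has a pole at the evaluation point, so it must be controlled on both sides of each pole circle, for each derivative order. We apply Cauchy's formula to the target alone, which is holomorphic throughout the polydisc. One torus then suffices, and the kernel is summed exactly. The derivative order enters only in the last step.

## 6 DISCUSSION AND CONCLUSION

The shared-coefficient theorem follows by comparing two Cauchy integrals over the same torus. The rate $(s_j/\rho_j)^{m_j}$ measures the distance of the filter from one on the inner disc, and $(\rho_j/R_j)^{m_j}$ measures its distance from zero on the outer circle. One coefficient vector serves every derivative because the single holomorphic function $F-f$ is small on a complex neighborhood of the box. As in the source paper, the theorem concerns coefficients formed from contour samples. Their recovery from collocation data is a separate question.

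## REFERENCES

Anonymous. Cauchy activations for direct solution of linear PDEs. Manuscript under double-blind review, n.d.

Anthony P. Austin, Peter Kravanja, and Lloyd N. Trefethen. Numerical algorithms based on analytic function values at roots of unity. *SIAM Journal on Numerical Analysis*, 52(4):1795–1821, 2014.

Folkmar Bornemann. Accuracy and stability of computing high-order derivatives of analytic functions by Cauchy integrals. *Foundations of Computational Mathematics*, 11(1):1–63, 2011.

Philip J. Davis. On the numerical integration of periodic analytic functions. In *On Numerical Approximation*, pp. 45–59. University of Wisconsin Press, 1959.

Charles Hermite. Sur la formule d'interpolation de Lagrange. *Journal für die reine und angewandte Mathematik*, 84:70–79, 1878.

Lars Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

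Andrew Horning and Lloyd N. Trefethen. Quadrature formulas from rational approximations. *IMA Journal of Numerical Analysis*, 2026. doi: 10.1093/imanum/draf138.

Xin Li, Zhihong Xia, and Hongkun Zhang. Cauchy activation function and XNet. *Neural Networks*, 188:107375, 2025.

J. N. Lyness and C. B. Moler. Numerical differentiation of analytic functions. *SIAM Journal on Numerical Analysis*, 4(2):202–210, 1967.

Hidetosi Takahasi and Masatake Mori. Estimation of errors in the numerical quadrature of analytic functions. *Applicable Analysis*, 1:201–229, 1971.

Lloyd N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 56(3):385–458, 2014.

J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, fourth edition, 1965.

Hong-Kun Zhang, Xin Li, Sikun Yang, and Zhihong Xia. CauchyNet: Compact and data-efficient learning using holomorphic activation functions. arXiv:2510.10195, 2025.

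## A PROOFS

Translate so that $\boldsymbol c=\boldsymbol 0$. Throughout, $\boldsymbol z\in\Delta_{\boldsymbol s}$ and $\boldsymbol w\in T$. Thus $|z_j|<\rho_j<|w_j|$, and no denominator below vanishes.

### A.1 Proof of the integral representation

*Proof.* Fix a coordinate and omit its index. The filter has the partial-fraction expansion

$$
b(z)=\sum_{k=0}^{m-1}\frac{\xi_k}{m(\xi_k-z)},
$$

because it vanishes at infinity and its poles $\xi_k$ are simple, with residues $-\omega/(m\xi_k^{m-1})=-\xi_k/m$. Subtracting the same expansion at $w$ and dividing by $w-z$ gives

$$
\frac{b(z)-b(w)}{w-z}=\sum_{k=0}^{m-1}\frac{\xi_k}{m(\xi_k-z)(w-\xi_k)}.\tag{8}
$$

Now replace each sample $f(\boldsymbol\xi_{\boldsymbol k})$ in Equation (1) by its integral (2). The finite sum over $\boldsymbol k$ factors:

$$
F(\boldsymbol z)=\frac1{(2\pi\mathrm i)^d}\int_Tf(\boldsymbol w)\prod_{j=1}^d\left[\sum_{k=0}^{m_j-1}\frac{\xi_{k,j}}{m_j(\xi_{k,j}-z_j)(w_j-\xi_{k,j})}\right]\mathrm d\boldsymbol w.
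$$

By Equation (8), this is Equation (5). □

### A.2 Proof of the approximation theorem

*Proof.* Put $q_j=s_j/\rho_j$, $p_j=\rho_j/R_j$, and $\kappa_j=(1-q_j)^{-1}(1-p_j)^{-1}$. Write $b_j(z_j)-b_j(w_j)=1+\delta_j$. Since $|\omega_j|=\rho_j^{m_j}$, Equation (4) gives

$$
|\delta_j|=\left|\frac{z_j^{m_j}}{\omega_j-z_j^{m_j}}+\frac{\omega_j}{w_j^{m_j}-\omega_j}\right|
\le\frac{q_j^{m_j}}{1-q_j}+\frac{p_j^{m_j}}{1-p_j}.
$$

Hence $|\delta_j|\le\kappa_j(q_j^{m_j}+p_j^{m_j})$ and $1+|\delta_j|\le\bigl(1+\frac{q_j}{1-q_j}\bigr)\bigl(1+\frac{p_j}{1-p_j}\bigr)=\kappa_j$. Every term in the expansion of $\prod_j(1+\delta_j)-1$ contains some $\delta_j$, so

$$
\Bigl|\prod_j(1+\delta_j)-1\Bigr|\le\sum_j|\delta_j|\prod_{\ell\ne j}(1+|\delta_\ell|)\le\kappa_1\cdots\kappa_d\sum_j\bigl(q_j^{m_j}+p_j^{m_j}\bigr).\tag{9}
$$

Subtract Equation (2) from Equation (5) and apply Equation (9). The $j$th circle has length $2\pi R_j$, and $|w_j-z_j|\ge R_j-s_j$ on it. Therefore

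$$
\sup_{\Delta_{\boldsymbol s}}|F-f|\le C_{\boldsymbol 0}\sum_j\bigl(q_j^{m_j}+p_j^{m_j}\bigr).\tag{10}
$$

For $\boldsymbol x\in\Delta_{\boldsymbol r}$, the closed polydisc with center $\boldsymbol x$ and radii $s_j-r_j$ lies in $\Delta_{\boldsymbol s}$, and $F-f$ is holomorphic near it. Equations (3) and (10) give

$$
|D^\alpha(F-f)(\boldsymbol x)|\le C_\alpha\sum_j\bigl(q_j^{m_j}+p_j^{m_j}\bigr).
$$

Since $\partial_x^n(\xi-x)^{-1}=n!\,(\xi-x)^{-n-1}$, the expression subtracted from $D^\alpha f(\boldsymbol x)$ in Equation (6) is $D^\alpha F(\boldsymbol x)$. This proves Equation (6). □
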